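\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newcommand{\Sign}{\mathop{\mathrm{Sign}}}
\newcommand{\Knn}{\mathbb{K}^{n\times n}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Factorization of Nonsingular Matrices \\
into Normal Matrices in Indefinite Inner Product Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Sui and Gondolo: with respect to a
nondegenerate real symmetric or complex Hermitian inner product, every
nonsingular square matrix is the product of a unitary matrix, a normal
involution whose negative eigenspace is neutral, and a selfadjoint matrix with
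spectrum in the open right half-plane. The only tools are polynomial
interpolation and Sylvester's law of inertia. In a suitable orthonormal basis,
the involution just exchanges some positive basis vectors with negative ones.
A single unitary factor serves for all four orderings of the factors in the
theorem.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Throughout, $\mathbb{K}$ is $\mathbb{R}$ or $\mathbb{C}$, and $A^\dagger$ is the
conjugate transpose of $A$ (the transpose if $\mathbb{K}=\mathbb{R}$). A
nonsingular matrix $H\in\Knn$ that is selfadjoint, $H^\dagger=H$, gives
$\mathbb{K}^n$ the possibly indefinite inner product $[x,y]_H=x^\dagger Hy$.
The $H$-adjoint of $A\in\Knn$ is
\begin{align}
A^{[H]}=H^{-1}A^\dagger H,
\end{align}
so that $[Ax,y]_H=[x,A^{[H]}y]_H$. One calls $A$ $H$-selfadjoint if
$A^{[H]}=A$, $H$-unitary if $A^{[H]}A=I_n$, and $H$-normal if
$A^{[H]}A=AA^{[H]}$. Matrices of the first two kinds are $H$-normal. We use the
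following terms as in~\cite{SuiGondolo}.

\begin{defn}($r$-positive-definite; principal square root)
A square matrix is $r$-positive-definite if its spectrum is contained in the
open right half-plane. A matrix $B$ with no eigenvalue in $(-\infty,0]$ has
exactly one $r$-positive-definite square root (Thm.~1.29
in~\cite{Higham2008}). This is the principal square root $B^{1/2}$.
\end{defn}

\begin{defn}($H$-neutral involutory matrix)
A matrix $X\in\Knn$ is involutory if $X^2=I_n$. It is $H$-neutral involutory
if, in addition, $[u,v]_H=0$ for all $u,v$ in its negative eigenspace
$\ker(X+I_n)$, which may be $\{0\}$.
\end{defn}

When $H=I_n$, the polar decomposition writes a nonsingular matrix $F$ as a
unitary matrix times a positive-definite one. For indefinite $H$, a
factorization
\begin{align}
\label{eq:polar}
F=LS,
\end{align}
with $L$ $H$-unitary and $S$ $H$-selfadjoint, need not exist. The matrices that
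have one, an $H$-polar decomposition, are described in~\cite{Bolshakov1997}.
If $S$ is also required to be $r$-positive-definite, (\ref{eq:polar}) is the
generalized polar decomposition. For nonsingular $F$ it exists precisely when
$F^{[H]}F$ has no negative real eigenvalue~\cite{Higham2005,Higham2010}.

Sui and Gondolo removed this spectral restriction in two stages.
In~\cite{SuiGondoloPolar} they used a sign function to write every nonsingular
$F\in\Knn$ as
\begin{align}
\label{eq:WS}
F=WS=S'W,
\end{align}
where $S$ and $S'$ are $r$-positive-definite and $H$-selfadjoint, and
$W^{[H]}W$ is involutory. In~\cite{SuiGondolo} they split $W$ further and
obtained their main theorem (Thm.~6.4 there),
\begin{align}
\label{eq:four}
F=LXS=S'L_1X_1=S'X'L'=X_1'L_1'S,
\end{align}
where $L,L_1,L',L_1'$ are $H$-unitary and $X,X_1,X',X_1'$ are $H$-normal
$H$-neutral involutory. Their proof, the only one we know of, puts the pair
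$(F^{[H]}F,H)$ in canonical form~\cite{Gohberg2005}. It then invokes the
restrictions found in~\cite{Bolshakov1995} on the Jordan blocks and sign
characteristic of this pair, and recognizes $X$ through an algebraic
characterization of $H$-normal $H$-neutral involutions.

In this paper, we prove (\ref{eq:four}) for every nonsingular $F$, over both
fields, without any of these three ingredients. In their place we use the
following classical fact.

\begin{thm}
\label{thm:sylvester}
(Sylvester's law of inertia; see, e.g., Section~4.5 in~\cite{HornJohnson})
A nondegenerate real symmetric or complex Hermitian form on a
finite-dimensional space has an orthonormal basis, that is, a basis with
$[e_i,e_j]=\epsilon_i\delta_{ij}$ and $\epsilon_i=\pm1$. The number of positive
$\epsilon_i$ is the same for all such bases.
\end{thm}

The idea is that $W$ carries a suitable orthonormal basis to another
orthonormal basis. It must therefore turn as many positive basis vectors into
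negative ones as negative into positive, and $X$ is the matrix that exchanges
these vectors in pairs.

Parts of the argument have precedents. The computation that gives (\ref{eq:WS})
and its uniqueness is that of~\cite{SuiGondoloPolar}, repeated here for
completeness. The exchange form of $X$ occurs, as a canonical form,
in~\cite{SuiGondolo}. The use of inertia to produce a permutation is known from
the hyperbolic singular value decomposition: if $J$ and $V^\dagger JV$ are
diagonal with entries $\pm1$, so that $V$ is a hyperexchange
matrix~\cite{Onn1991}, then a column permutation makes $V$ $J$-unitary (see the
proof of Thm.~2 in~\cite{Shirokov}, and compare~\cite{Hall2016}). Our
contribution is to apply this observation to $W$ in an eigenbasis of
$W^{[H]}W$, with the permutation made of disjoint transpositions. Normality and
neutrality then take a line each.

In Section~\ref{sec:sign}, we recall the sign function and the one property of
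it that is needed. In Section~\ref{sec:W}, we factorize $W$. In
Section~\ref{sec:F}, we deduce (\ref{eq:four}) and then discuss uniqueness.

\section{A sign function}
\label{sec:sign}

Recall that a primary matrix function $f(B)$ of an $n\times n$ matrix $B$ equals
$p(B)$ for any polynomial $p$ with $p^{(j)}(\lambda)=f^{(j)}(\lambda)$,
$0\le j<n$, at all eigenvalues $\lambda$ of $B$ (Chapter~1
in~\cite{Higham2008}). In particular $f(QBQ^{-1})=Qf(B)Q^{-1}$. The principal
square root is the primary matrix function of the principal branch of
$\sqrt{\lambda}$.

\begin{defn}(Sign function; Definition~2.2 in~\cite{SuiGondolo})
For $\lambda\in\mathbb{C}\setminus\{0\}$, put $\Sign(\lambda)=-1$ if $\lambda$
is real and negative, and $\Sign(\lambda)=+1$ otherwise, and assign the value
zero to all derivatives. For nonsingular $A$, $\Sign(A)$ is the corresponding
primary matrix function.
\end{defn}

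Thus $\Sigma=\Sign(A)$ acts as the scalar $\Sign(\lambda)$ on the generalized
eigenspace of $A$ for $\lambda$. Hence $\Sigma^2=I_n$, and $\Sigma A$ has no
eigenvalue in $(-\infty,0]$, so that $(\Sigma A)^{1/2}$ is defined.

\begin{lem}
\label{lem:sign}
Let $H\in\Knn$ be nonsingular and selfadjoint, and let $A\in\Knn$ be
nonsingular and $H$-selfadjoint. Then $\Sigma=\Sign(A)$ and
$S=(\Sigma A)^{1/2}$ are commuting $H$-selfadjoint matrices in $\Knn$, and $S$
is also $H\Sigma$-selfadjoint.
\end{lem}

\begin{proof}
Both the sign function and the principal square root satisfy
$f^{(j)}(\bar\lambda)=\overline{f^{(j)}(\lambda)}$. So if $p$ interpolates $f$
as above at the eigenvalues of a matrix and at their conjugates, then so does
the polynomial formed from the real parts of the coefficients of $p$.
Therefore $\Sigma$ is a real polynomial in $A$, and $S$ is a real polynomial in
$\Sigma A$, hence in $A$. Real polynomials in $A$ lie in $\Knn$, commute, and
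are $H$-selfadjoint. Finally, $S^\dagger H\Sigma=HS\Sigma=H\Sigma S$.
\end{proof}

\section{$W=LX$ and $W=X'L$ factorizations}
\label{sec:W}

\begin{thm}
\label{thm:W}
Let $H\in\Knn$ be nonsingular and selfadjoint, and let $W\in\Knn$ be such that
$\Phi=W^{[H]}W$ is involutory. Then
\begin{align}
W=LX=X'L,
\end{align}
where $L\in\Knn$ is $H$-unitary and $X,X'\in\Knn$ are $H$-normal $H$-neutral
involutory.
\end{thm}

\begin{proof}
Since $\Phi$ is $H$-selfadjoint and involutory, $\mathbb{K}^n$ is the
$H$-orthogonal direct sum of $\ker(\Phi-I_n)$ and $\ker(\Phi+I_n)$. Both
summands are therefore nondegenerate. Joining orthonormal bases of the two
gives a basis $e_1,\dots,e_n$ with
\begin{align}
[e_i,e_j]_H=\epsilon_i\delta_{ij},\qquad \Phi e_i=\sigma_ie_i,\qquad
\epsilon_i,\sigma_i\in\{+1,-1\}.
\end{align}
Then
\begin{align}
\label{eq:gram}
[We_i,We_j]_H=[e_i,\Phi e_j]_H=\sigma_i\epsilon_i\delta_{ij},
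\end{align}
so $We_1,\dots,We_n$ is an orthonormal basis too. By
Theorem~\ref{thm:sylvester}, the lists $(\epsilon_i)$ and
$(\sigma_i\epsilon_i)$ contain equally many plus signs. The indices with
$\sigma_i=-1$ can thus be divided into pairs $\{i,j\}$ with
$\epsilon_i=-\epsilon_j$. Let $X$ exchange $e_i$ and $e_j$ for each pair, and
fix the remaining basis vectors.

Clearly $X^2=I_n$. The negative eigenspace of $X$ is spanned by the vectors
$e_i-e_j$, one for each pair. These are mutually orthogonal, and
$[e_i-e_j,e_i-e_j]_H=\epsilon_i+\epsilon_j=0$. So $X$ is $H$-neutral.

By construction $[Xe_i,Xe_j]_H=\sigma_i\epsilon_i\delta_{ij}$ for all $i,j$.
Comparison with (\ref{eq:gram}) gives $X^{[H]}X=W^{[H]}W=\Phi$. Taking inverses
gives $XX^{[H]}=\Phi$, because $X$, $X^{[H]}$ and $\Phi$ are involutory. So $X$
is $H$-normal.

The equality $X^{[H]}X=W^{[H]}W$ also says that $L=WX^{-1}$ is $H$-unitary.
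Put $X'=LXL^{-1}$, so that $W=LX=X'L$. Since $L$ preserves the inner product,
$X'$ is $H$-normal $H$-neutral involutory along with $X$.
\end{proof}

The pairing shows, as a by-product, that the negative eigenspace of $\Phi$ is
hyperbolic, i.e., nondegenerate of signature zero. For $\Phi=\Sign(F^{[H]}F)$,
which is the case used below, this is Thm.~3.5 in~\cite{SuiGondolo}, the step
for which the canonical form of $(F^{[H]}F,H)$ is used there.

\section{$F=LXS=S'L_1X_1=S'X'L'=X_1'L_1'S$ decompositions}
\label{sec:F}

We can now prove the theorem of Sui and Gondolo.

\begin{thm}
\label{thm:main}
Let $H\in\Knn$ be nonsingular and selfadjoint, and let $F\in\Knn$ be
nonsingular. Put $\Sigma=\Sign(F^{[H]}F)$, $\Sigma'=\Sign(FF^{[H]})$, and
\begin{align}
S=(\Sigma F^{[H]}F)^{1/2},\qquad S'=(\Sigma'FF^{[H]})^{1/2}.
\end{align}
Then $S$ and $S'$ are $r$-positive-definite $H$-selfadjoint matrices in $\Knn$,
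$S$ is $H\Sigma$-selfadjoint, and $S'$ is $H\Sigma'$-selfadjoint. There are
$H$-unitary matrices $L,L_1,L',L_1'\in\Knn$ and $H$-normal $H$-neutral
involutory matrices $X,X_1,X',X_1'\in\Knn$ such that
\begin{align}
F=LXS=S'L_1X_1=S'X'L'=X_1'L_1'S
\end{align}
and
\begin{align}
LX=L_1X_1=X'L'=X_1'L_1'.
\end{align}
Moreover, one can take $L=L_1=L'=L_1'$, $X_1=X$, and $X_1'=X'=LXL^{-1}$.
\end{thm}

\begin{proof}
Principal square roots are $r$-positive-definite, and Lemma~\ref{lem:sign},
applied to $F^{[H]}F$ and to $FF^{[H]}$, gives the other properties of $S$ and
$S'$. Let $W=FS^{-1}$. Since $F^{[H]}F=\Sigma S^2=S\Sigma S$,
\begin{align}
W^{[H]}W=S^{-1}F^{[H]}FS^{-1}=\Sigma.
\end{align}
Since $FF^{[H]}=F(F^{[H]}F)F^{-1}$, we have $\Sigma'=F\Sigma F^{-1}$ and
$S'=FSF^{-1}$. Hence $F=WS=S'W$. Now substitute $W=LX=X'L$ from
Theorem~\ref{thm:W}.
\end{proof}

This completes the proof of (\ref{eq:four}). It is also stated
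in~\cite{SuiGondolo} that $S$ and $S'$ are unique while the other factors are
not. We close with a precise form of these statements.

\begin{pro}
Let $H$, $F$, $\Sigma$, $\Sigma'$, $S$ and $S'$ be as in
Theorem~\ref{thm:main}.
\\\indent(a) If $F=VT$, where $V^{[H]}V=\Sigma$ and $T$ is
$r$-positive-definite, $H$-selfadjoint and $H\Sigma$-selfadjoint, then $T=S$.
Likewise, if $F=TV$, where $VV^{[H]}=\Sigma'$ and $T$ is $r$-positive-definite,
$H$-selfadjoint and $H\Sigma'$-selfadjoint, then $T=S'$.
\\\indent(b) The $H$-unitary factor $L$ and the $H$-normal $H$-neutral
involutory factor $X$ in $F=LXS$ are unique if and only if $F^{[H]}F$ has no
negative real eigenvalue. In that case $X=I_n$.
\end{pro}

\begin{proof}
(a) In the first case $HT\Sigma=T^\dagger H\Sigma=H\Sigma T$, so $T$ commutes
with $\Sigma$. Hence $\Sigma F^{[H]}F=\Sigma T\Sigma T=T^2$, and $T$ is the
principal square root $S$. For the second case, replace $F$ by $F^{[H]}$.

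(b) If $F^{[H]}F$ has a negative real eigenvalue, then $\Sigma\ne I_n$, and the
proof of Theorem~\ref{thm:W} produces at least one pair $\{i,j\}$. Replacing
$e_j$ by $-e_j$ there yields a different $X$. Otherwise $\Sigma=I_n$, and in any
factorization $F=LXS$ the matrix $X=L^{-1}FS^{-1}$ is $H$-unitary. If $Xu=-u$
and $Xv=v$, then $[u,v]_H=[Xu,Xv]_H=-[u,v]_H$. The negative eigenspace of $X$ is
thus orthogonal to the positive eigenspace as well as to itself, so it is
$\{0\}$. Hence $X=I_n$ and $L=FS^{-1}$.
\end{proof}

\end{document}
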